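\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\title{On sharp bounds in the globalization property of quadratically minorized functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A local $\Phi_{lsc}$-subgradient of a quadratically minorized function can be made global by increasing its quadratic coefficient. We determine how large this increase can be. For a continuous, locally subdifferentiable function on an open convex subset of $\R^n$, the $L^p$ norm of the least global coefficient is at most $p/(p-\kappa)$ times the $L^p$ norm of the least local one, where $p>\kappa=\max\{1,n/2\}$. The constant is best possible on every such set, and no bound holds for $p\le\kappa$. This follows from a sharp inequality between decreasing rearrangements. As an application we obtain the optimal bound for the measure of the set of parameters at which the minimax equality fails for the quadratic augmented Lagrangian.

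\medskip
\noindent\textbf{Mathematics Subject Classification (2020)} 49J52; 26B25; 42B25; 49K35; 52A01
\end{abstract}

\section{Introduction}

This paper concerns the quantitative side of the passage from local to global subgradients in abstract convexity. In the theory of $\Phi$-convexity \cite{PR,Rub}, the role of affine minorants is played by the members of a prescribed class $\Phi$. We work in $\R^n$ with the class
\begin{equation}\tag{*}
\Phi_{lsc}:=\{\varphi:\ \varphi(x)=-a\|x\|^2+\langle v,x\rangle+c,\ \ a\ge0,\ v\in\R^n,\ c\in\R\},
\end{equation}
which underlies proximal analysis \cite{RW} and augmented Lagrangian duality \cite{Roc}.

The question whether local $\Phi$-subgradients give rise to global ones, known as the \emph{globalization property}, was studied by Rolewicz \cite{Rol}. Syga \cite[Proposition 3.5]{Syga} proved that if a proper $\Phi_{lsc}$-convex function on a Hilbert space has a local $\Phi_{lsc}$-subgradient with quadratic coefficient $a$ at some point, then it has there a global one with some coefficient $\bar a$ (compare \cite[Proposition 8.46]{RW}). At a single point, $\bar a$ cannot be estimated by $a$, since it depends on the values of the function far away. We ask whether the local coefficients, taken at all points together, control the global ones.

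\begin{definition}\label{moduli}
Let $U\subset\R^n$ be open and convex, $f:U\to\R$ and $x\in U$. The \emph{local modulus} $a_f(x)$ is the infimum of the numbers $a\ge0$ such that $f$ has a local $\Phi_{lsc}$-subgradient $(a,v)$ at $x$. The \emph{global modulus} $A_f(x)$ is the infimum of the numbers $a\ge0$ such that $f$ has at $x$ a $\Phi_{lsc}$-subgradient $(a,v)$ valid on the whole of $U$. We put $\inf\emptyset=+\infty$.
\end{definition}

Clearly $a_f\le A_f$. Our main result (Theorem \ref{main}) reverses this inequality at the level of distributions. Let $\kappa:=\max\{1,n/2\}$ and let $g^*$ denote the decreasing rearrangement of $g$. If $f$ is continuous and has a local $\Phi_{lsc}$-subgradient at every point, then
\begin{equation}\tag{**}\label{star}
A_f^*(m)\le\int_0^1a_f^*(m\sigma^\kappa)\,d\sigma\quad(m>0),
\qquad
\|A_f\|_{p}\le\frac{p}{p-\kappa}\,\|a_f\|_{p}\quad(p>\kappa).
\end{equation}
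The first inequality is an equality for a family of radial functions (Proposition \ref{extremal}). In the second, neither the constant nor the range of $p$ can be improved, on any $U$ (Proposition \ref{best}). No quadratic minorant is assumed: its existence is one of the conclusions.

The function $A_f$ is familiar in analysis as half of the least opening of a paraboloid touching $f$ from below. For $f\in W^{2,p}(\R^n)$ and $p>\kappa$, the estimate $\|A_f\|_p\le C(n,p)\|D^2f\|_p$ goes back to the work of Calder\'on and Zygmund on Taylor remainders \cite{CZ,Cal}. For supersolutions of uniformly elliptic equations, $A_f$ is locally integrable to a small power, see \cite{CC,ASS}. The optimal power in the plane was recently found by Nascimento and Teixeira \cite{NT}, by applying the area formula to the contact sets of all openings. In all these results the positive part of the Hessian is controlled, either by a norm or by an equation.

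In contrast, for $f\in C^2$ the function $2a_f$ is only the negative part of the smallest eigenvalue of $D^2f$. Thus \eqref{star} is a one-sided form of the Calder\'on--Zygmund estimate, with its best constant. For $n=1$ it is essentially the rising sun lemma of F.~Riesz \cite{Riesz}, and for $p=\infty$ it expresses the local character of convexity. For $n\ge2$ and $p<\infty$ we know of no earlier inequality of this kind, with any constant. It does not come from a pointwise bound by the Hardy--Littlewood maximal function, nor from splitting $f$ into a convex and a Sobolev part (Example \ref{tube}). The form of the first inequality in \eqref{star} resembles Talenti's comparison theorem \cite{Tal}.

The proof uses the chords that join the two points at which an optimal paraboloid touches $f$. We place each chord at the height equal to the coefficient of its paraboloid. The lifted chords are disjoint and lie under the graph of $A_f$, and we estimate from below the volume which they sweep out. The differentiation at a pair of touching points is modelled on the work of Andrews \cite{And} and Brendle \cite{Bre} on the inscribed radius of a hypersurface. Computing volumes along families of segments is a classical device \cite{HK}. For the faces of a convex function, of which our chords are an instance, see \cite{CD}.

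Section 2 contains the definitions and basic properties of the two moduli. Section 3 is the core of the paper. There we describe the chords (Lemma \ref{chords}), estimate their volume (Proposition \ref{key}) and deduce \eqref{star}. Section 4 deals with sharpness. In Section 5 we apply the result to the minimax equality (Theorem \ref{minimax}).

\section{Local and global moduli -- the framework}

We first fix the notation. In what follows $U$ is a nonempty open convex subset of $\R^n$, $B(\delta,x)$ is the open Euclidean ball of radius $\delta$ centred at $x$, $|E|$ is the Lebesgue measure of $E$, and $[g>t]:=\{x:\ g(x)>t\}$. We put
$$
\kappa:=\max\{1,n/2\},\qquad \theta:=1/\kappa\in(0,1].
$$

\begin{definition}[\cite{Syga}]
A pair $(a,v)\in[0,\infty)\times\R^n$ is a (global) \emph{$\Phi_{lsc}$-subgradient} of $f:U\to\R$ at $x\in U$ if
$$
f(y)-f(x)\ge\langle v,y-x\rangle-a\|y\|^2+a\|x\|^2\qquad\forall\,y\in U.
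$$
It is a \emph{local $\Phi_{lsc}$-subgradient} if this holds for all $y$ in a neighbourhood of $x$.
\end{definition}

With $w=v-2ax$ the inequality reads
\begin{equation}\label{sub}
f(y)\ge f(x)+\langle w,y-x\rangle-a\|y-x\|^2 .
\end{equation}
We shall pass to the limit in \eqref{sub} by a standard compactness argument (compare \cite[Lemma 2.4]{NT}).

\begin{lemma}\label{limit}
Let $f:U\to\R$, let $V\subset U$ be open and let $x\in V$. Suppose that
$$
\varphi_k(y)=c_k+\langle w_k,y-x_k\rangle-t_k\|y-x_k\|^2,\qquad x_k\to x,\quad c_k\to f(x),\quad t_k\to t\in[0,\infty),
$$
and that $\limsup_k\varphi_k(y)\le f(y)$ for all $y\in V$. Then \eqref{sub} holds on $V$ with $a=t$ and some $w$.
\end{lemma}

\begin{proof}
If $\|w_k\|\to\infty$ and $w_k/\|w_k\|\to e$ along a subsequence, then $\varphi_k(x+re)\to+\infty$ along it for every $r>0$. This is impossible when $x+re\in V$. So $(w_k)$ is bounded, and any of its cluster points can be taken as $w$.
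\end{proof}

In particular, a finite infimum in the definition of $A_f(x)$ is attained. Moreover, let $f$ be continuous and fix $a\ge0$ and $\delta\in(0,\infty]$. By the lemma, the set of $x$ for which \eqref{sub} holds on $U\cap B(\delta,x)$ with some $w$ is closed in $U$. Hence $A_f$ is lower semicontinuous and $a_f$ is Borel.

For $f\in C^2(U)$, inequality \eqref{sub} forces $w=\nabla f(x)$. Therefore
\begin{equation}\label{smooth}
a_f(x)=\tfrac12\max\{0,-\lambda_{\min}(D^2f(x))\},\qquad
A_f(x)=\max\Big\{0,\sup_{y\in U\setminus\{x\}}R(x,y)\Big\},
\end{equation}
where
$$
R(x,y):=\frac{f(x)+\langle\nabla f(x),y-x\rangle-f(y)}{\|y-x\|^2}.
$$
Taylor's formula gives
\begin{equation}\label{taylor}
R(x,y)\le\max\{a_f(z):\ z\in[x,y]\}.
\end{equation}

Our results apply to a much wider class than $C^2(U)$.

\begin{definition}
We denote by $\mathcal S(U)$ the set of continuous functions $f:U\to\R$ which have a local $\Phi_{lsc}$-subgradient at every point outside a set of $(n-1)$-dimensional Hausdorff measure zero. For $n=1$ the exceptional set is thus empty.
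\end{definition}

This class contains the locally $C^{1,1}$ functions, and more generally the functions which are locally paraconvex, i.e. locally the difference of a convex function and a multiple of $\|\cdot\|^2$. For $g\in L^1_{loc}(U)$ we write $D^2f\ge-2gI$ if $\partial_e^2f+2g\ge0$ in the sense of distributions for every unit vector $e$.

\begin{lemma}\label{distr}
If $f\in\mathcal S(U)$ and $a_f\in L^1_{loc}(U)$, then $D^2f\ge-2a_fI$.
\end{lemma}

\begin{proof}
Fix a unit vector $e$. The projection of the exceptional set onto $e^\perp$ is a null set. So, on almost every line parallel to $e$, the function $a_f$ is finite at all points of $U$ and locally integrable. Parametrize such a line by $x+se$ and let $J$ be a compact interval with $x+Je\subset U$. Put $u(s)=f(x+se)$ and $\alpha(s)=a_f(x+se)$.

Let $\varepsilon>0$. By the Vitali--Carath\'eodory theorem there is a lower semicontinuous function $\gamma$ with $\gamma>\alpha$ everywhere on $J$ and $\int_J(\gamma-\alpha)<\varepsilon$. Let $u_1$ be a second primitive of $2\gamma$. Given an interior point $s_0$ of $J$, choose $\alpha(s_0)<c'<c<\gamma(s_0)$. For some $w\in\R$ and all $s$ near $s_0$ we have $\gamma(s)>c$ and
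\begin{align*}
u(s)&\ge u(s_0)+w(s-s_0)-c'(s-s_0)^2,\\
u_1(s)&\ge u_1(s_0)+u_1'(s_0)(s-s_0)+c(s-s_0)^2.
\end{align*}
Hence, whatever the affine function $l$, the continuous function $u+u_1-l$ has no interior local maximum. It follows that $u+u_1$ is convex, i.e. $u''+2\gamma\ge0$. Letting $\varepsilon\to0$ we get $u''+2\alpha\ge0$ in the sense of distributions. Fubini's theorem completes the proof.
\end{proof}

Next we recall some facts on rearrangements, see \cite[Chapter 2]{BS}. Nonnegative functions on subsets of $\R^n$ are extended by zero. For measurable $g\ge0$ and $m>0$ let $g^*(m):=\inf\{t\ge0:\ |[g>t]|\le m\}$.
\begin{description}
\item[(R1)] For $t\ge0$, $g^*(m)>t$ if and only if $|[g>t]|>m$. In particular $\|g^*\|_p=\|g\|_p$.
\item[(R2)] $\int g_1g_2\le\int_0^\infty g_1^*g_2^*$, and $\int_0^mg^*=\sup_{|E|=m}\int_Eg$.
\item[(R3)] If $g\le\liminf_k g_k$, then $g^*\le\liminf_k g_k^*$.
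\item[(R4)] (Ryff's theorem) If $|U|<\infty$ and $g:U\to[0,\infty)$ is measurable, then there is a measure preserving map $\rho:U\to(0,|U|)$ with $g=g^*\circ\rho$ a.e.
\end{description}

For a nonincreasing $h:(0,\infty)\to[0,\infty]$ define the nonincreasing function
\begin{equation}\label{hardy}
Hh(m):=\int_0^1h(m\sigma^\kappa)\,d\sigma=\theta m^{-\theta}\int_0^mh(r)\,r^{\theta-1}\,dr .
\end{equation}
If $\eta$ is a probability density, then (R2) gives $\int_0^s(g*\eta)^*\le\int_0^sg^*$ for all $s>0$. The weight $r^{\theta-1}1_{(0,m)}(r)$ is nonincreasing, so it is a positive mixture of the functions $1_{(0,s)}$. Consequently
\begin{equation}\label{conv}
H\big((g*\eta)^*\big)\le Hg^*.
\end{equation}

\section{The globalization inequality}

We prove \eqref{star} first for smooth functions whose optimal paraboloids touch them away from the boundary. The general case will follow by approximation.

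\begin{definition}
A function $f\in C^2(U)$ is \emph{admissible} if $U$ is bounded, $a_f$ is bounded, and $f(x)\to+\infty$ as $x\to\partial U$.
\end{definition}

Up to and including Proposition \ref{rearr}, $f$ is admissible, and we write $a=a_f$, $A=A_f$. By \eqref{taylor}, $A$ is bounded. Put
$$
W:=[A>a],\qquad Q(x):=D^2f(x)+2A(x)I .
$$
The set $W$ is open, and by \eqref{smooth}
\begin{equation}\label{Q}
Q(x)\ge2\big(A(x)-a(x)\big)I .
\end{equation}
In particular $Q$ is positive definite on $W$.

\subsection{Chords of contact}

For $x\in W$ let
$$
\varphi_x(z):=f(x)+\langle\nabla f(x),z-x\rangle-A(x)\|z-x\|^2,\qquad
Y(x):=\{y\in U\setminus\{x\}:\ R(x,y)=A(x)\}.
$$
Then $\varphi_x\le f$, with equality exactly on $\{x\}\cup Y(x)$. For a pair $x\neq y$ we use the notation
$$
d:=y-x,\qquad e:=d/\|d\|,\qquad S:=I-2ee^{T}.
$$
The following lemma says that almost every point of $W$ has exactly one partner, which depends smoothly on it. Step 1 of the proof and the formula for $\nabla A$ are analogues of arguments in \cite[Propositions 3 and 5]{Bre}, where the reflection $S$ also appears.

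\begin{lemma}\label{chords}
Let $G$ be the set of $x\in W$ such that $Y(x)$ consists of a single point $T(x)$ and $T(x)\in W$. Then $G$ is open and $|W\setminus G|=0$. The map $T$ is a $C^1$ involution of $G$ without fixed points, $A\circ T=A$, and $A\in C^1(G)$. For $x\in G$ and $y=T(x)$,
\begin{equation}\label{deriv}
\nabla A(x)=\frac{Q(x)d}{\|d\|^2},\qquad DT(x)=Q(y)^{-1}SQ(x).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: compactness.} Let $x_0\in W$. Choose $c>0$ and $r>0$ such that the closure of $B(2r,x_0)$ lies in $U$ and $a<c<A$ on it. Let $B$ be the closure of $B(r,x_0)$ and put
$$
M:=\sup\{f(x)+\langle\nabla f(x),z-x\rangle:\ x\in B,\ z\in U\},\qquad K:=[f\le M]\setminus B(2r,x_0).
$$
By admissibility, $M$ is finite and $K$ is compact. Let $x\in B$ and $y\ne x$. If $y\in B(2r,x_0)$, then $R(x,y)<c$ by \eqref{taylor}. If $f(y)>M$, then $R(x,y)<0$. Hence
$$
A(x)=\max_{y\in K}R(x,y),\qquad \emptyset\ne Y(x)\subset K\qquad\forall\,x\in B.
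$$
The function $R$ is $C^1$ off the diagonal, so $A$ is Lipschitz on $B$. By compactness of $K$ and continuity, every open set containing $Y(x_0)$ contains $Y(x)$ for all $x$ near $x_0$.

\emph{Step 2: uniqueness of the partner.} A direct calculation gives
\begin{equation}\label{gradR}
\nabla_xR(x,y)=\frac{\big(D^2f(x)+2R(x,y)I\big)d}{\|d\|^2},\qquad
\nabla_yR(x,y)=-\frac{F(x,y)}{\|d\|^2},
\end{equation}
where $F(x,y):=\nabla f(y)-\nabla f(x)+2R(x,y)d$. By Rademacher's theorem, $A$ is differentiable at almost every $x\in W$. For such $x$ and for $y\in Y(x)$, the function $A-R(\cdot,y)$ has a local minimum at $x$. Hence $\nabla A(x)=Q(x)d/\|d\|^2$. Since $Q(x)$ is invertible, this determines $d$. So $Y(x)$ is a singleton.

\emph{Step 3: symmetry.} Let $\Gamma:=\{(x,y):\ x\in W,\ y\in Y(x)\}$ and $(x,y)\in\Gamma$. The paraboloid $\varphi_x$ touches $f$ from below at $y$, so
$$
\varphi_x(z)=f(y)+\langle\nabla f(y),z-y\rangle-A(x)\|z-y\|^2 .
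$$
Thus $R(y,\cdot)\le A(x)$, with equality at $x$. Therefore $A(y)=A(x)>0$. If $y\notin W$, then $a(y)=A(y)>0$, and $Q(y)$ is singular by \eqref{smooth}. If $y\in W$, then $\varphi_y=\varphi_x$. In particular $T$ maps $G$ into $G$, $T\circ T$ is the identity, and $A\circ T=A$.

\emph{Step 4: nondegeneracy.} The map $F$ is $C^1$ off the diagonal. At the points of $\Gamma$ we have $\nabla_yR=0$, and \eqref{gradR} yields
\begin{equation}\label{DF}
F=0,\qquad D_xF=-Q(x)+2ee^TQ(x)=-SQ(x),\qquad D_yF=Q(y).
\end{equation}
Here $D_xF$ is invertible. By the implicit function theorem, $\Gamma$ is covered by countably many open sets, in each of which $[F=0]$ is the graph $x=\xi_j(y)$ of a $C^1$ map. At a point of $\Gamma$ on this graph, $D\xi_j(y)=Q(x)^{-1}SQ(y)$. So if $(x,y)\in\Gamma$ and $y\notin W$, then $x$ is a critical value of some $\xi_j$. The critical values of a $C^1$ map between open subsets of $\R^n$ form a null set (Sard's theorem). Together with Step 2 this gives $|W\setminus G|=0$.

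\emph{Step 5: regularity.} Let $x_0\in G$ and $y_0=T(x_0)$. Now $D_yF(x_0,y_0)$ is invertible too. So there are open neighbourhoods $V,V'\subset W$ of $x_0,y_0$ such that $[F=0]\cap(V\times V')$ is the graph of a $C^1$ map $\tau:V\to V'$. By Step 1, $\emptyset\neq Y(x)\subset V'$ for $x$ near $x_0$, and then $Y(x)=\{\tau(x)\}$. Hence $G$ is open, and $T$ and $A=R(\cdot,T(\cdot))$ are $C^1$ on $G$. Formulas \eqref{deriv} follow from Step 2 and \eqref{DF}.
\end{proof}

Let $G_+$ be the set of those $x\in G$ which precede $T(x)$ in the lexicographic order. It is a Borel set, and $G$ is the disjoint union of $G_+$ and $T(G_+)$. We lift the chords by the $C^1$ map
$$
\Xi:G\times(0,1)\to U\times(0,\infty),\qquad \Xi(x,s):=\big((1-s)x+sT(x),\,A(x)\big).
$$

\begin{lemma}\label{inj}
The map $\Xi$ is injective on $G_+\times(0,1)$, and its image is contained in the set $\{(z,t):\ z\in U,\ 0<t<A(z)\}$.
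\end{lemma}

\begin{proof}
Let $(z,t)=\Xi(x,s)$. Put $u:=f+t\|\cdot\|^2$ and $l:=\varphi_x+t\|\cdot\|^2$. Then $l$ is affine, $l\le u$ and $[l=u]=\{x,T(x)\}$. Any affine minorant $l'$ of $u$ satisfies $l'\le l$ at $x$ and at $T(x)$. Hence
\begin{equation}\label{aff}
l'(z)\le l(z)<u(z),
\end{equation}
and $l'(z)=l(z)$ only if $l'=u$ at both $x$ and $T(x)$. By \eqref{aff}, no affine minorant of $u$ touches $u$ at $z$. This means that $A(z)>t$.

Suppose that also $(z,t)=\Xi(x',s')$, and let $l':=\varphi_{x'}+t\|\cdot\|^2$. Applying \eqref{aff} in both directions we get $l'(z)=l(z)$. Hence $\{x,T(x)\}=\{x',T(x')\}$. If $x,x'\in G_+$, then $x=x'$, and so $s=s'$.
\end{proof}

\subsection{The volume swept out by the chords}

The next lemma is the place where the number $\kappa$ arises.

\begin{lemma}\label{jac}
For $x\in G$ and $y=T(x)$,
$$
\kappa\int_0^1|\det D\Xi(x,s)|\,ds\ \ge\ \big(A(x)-a(x)\big)+|\det DT(x)|\,\big(A(y)-a(y)\big).
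$$
\end{lemma}

\begin{proof}
By \eqref{deriv},
$$
D\Xi(x,s)=
\begin{pmatrix}(1-s)Q(x)^{-1}+sQ(y)^{-1}S&\|d\|\,e\\ e^T/\|d\|&0\end{pmatrix}
\begin{pmatrix}Q(x)&0\\0&1\end{pmatrix}.
$$
Choose an orthonormal basis of $\R^n$ whose last vector is $e$, so that $S=\operatorname{diag}(1,\dots,1,-1)$. Let $P_x$ and $P_y$ be the upper left $(n-1)\times(n-1)$ blocks of $Q(x)^{-1}$ and $Q(y)^{-1}$. They are positive definite, and $P_y$ is also the upper left block of $Q(y)^{-1}S$. Expanding the determinant of the first factor along its last row and last column, we obtain
$$
|\det D\Xi(x,s)|=\det Q(x)\,\det\big((1-s)P_x+sP_y\big),
$$
where the empty determinant equals $1$.

For $n\ge2$ the determinant is superadditive on positive definite matrices, so
$$
\det\big((1-s)P_x+sP_y\big)\ge(1-s)^{n-1}\det P_x+s^{n-1}\det P_y .
$$
Integration gives
$$
\int_0^1\det\big((1-s)P_x+sP_y\big)\,ds\ge\frac{\det P_x+\det P_y}{2\kappa}.
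$$
This holds also for $n=1$, when both sides equal $1$. By Cramer's rule,
$$
\det P_x=\frac{\langle Q(x)e,e\rangle}{\det Q(x)},\qquad
\det P_y=\frac{\langle Q(y)e,e\rangle}{\det Q(y)}.
$$
Since $|\det DT(x)|=\det Q(x)/\det Q(y)$, we arrive at
$$
2\kappa\int_0^1|\det D\Xi(x,s)|\,ds\ge\langle Q(x)e,e\rangle+|\det DT(x)|\,\langle Q(y)e,e\rangle .
$$
It remains to use \eqref{Q}.
\end{proof}

\begin{proposition}\label{key}
For every Borel function $\psi:[0,\infty)\to[0,\infty)$,
\begin{equation}\label{keyineq}
\int_U(A-a)\,\psi(A)\,dx\le\kappa\int_0^\infty\psi(t)\,\big|[A>t]\big|\,dt .
\end{equation}
\end{proposition}

\begin{proof}
We have $A=a$ a.e. outside $G$. On $T(G_+)$ we change variables by $T$, using $A\circ T=A$. Then Lemma \ref{jac}, the area formula \cite{EG} and Lemma \ref{inj} give
\begin{align*}
\int_U(A-a)\psi(A)\,dx
&=\int_{G_+}\Big((A-a)+|\det DT|\,(A-a)\circ T\Big)\psi(A)\,dx\\
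&\le\kappa\int_{G_+\times(0,1)}\psi(A(x))\,|\det D\Xi(x,s)|\,dx\,ds\\
&\le\kappa\int_U\int_0^{A(z)}\psi(t)\,dt\,dz .
\end{align*}
By Fubini's theorem the last expression is the right-hand side of \eqref{keyineq}.
\end{proof}

\subsection{Rearrangements and the general case}

We now choose $\psi$ so that the terms containing $A$ on the two sides of \eqref{keyineq} cancel.

\begin{proposition}\label{rearr}
If $f$ is admissible, then $A^*\le Ha^*$ on $(0,\infty)$.
\end{proposition}

\begin{proof}
Let $\mu(\tau):=|[A>\tau]|$. Fix $t\ge0$ such that $m:=\mu(t)>0$. Put $\psi(\tau):=\mu(\tau)^{\theta-1}$ if $\tau>t$ and $\mu(\tau)>0$, and $\psi(\tau):=0$ otherwise. By (R1) and Fubini's theorem, the right-hand side of \eqref{keyineq} equals
\begin{equation}\label{rhs}
\kappa\int_t^\infty\mu(\tau)^\theta\,d\tau=\int_0^m\big(A^*(r)-t\big)r^{\theta-1}\,dr .
\end{equation}

To treat the left-hand side, write $A=A^*\circ\rho$ as in (R4). Then $[A>t]=[\rho<m]$ up to a null set. Let $Z$ be the union of the countably many level sets $[A=\tau]$ of positive measure. By \eqref{deriv}, $\nabla A$ does not vanish on $G$. Hence $|Z\cap G|=0$, and so $A=a$ a.e. on $Z$. Almost everywhere outside $Z$ we have $\mu(A)=\rho$, because
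$$
\mu(A^*(r))\le r\le\big|[A\ge A^*(r)]\big|\qquad\forall\,r\in(0,|U|).
$$
Thus $(A-a)\psi(A)=(A-a)\rho^{\theta-1}1_{[\rho<m]}$ a.e. in $U$. By (R2),
\begin{equation}\label{lhs}
\int_U(A-a)\psi(A)\,dx\ge\int_0^mA^*(r)r^{\theta-1}\,dr-\int_0^ma^*(r)r^{\theta-1}\,dr .
\end{equation}
All these integrals are finite, since $A$ is bounded. From \eqref{keyineq}, \eqref{rhs} and \eqref{lhs} we get
$$
t\int_0^mr^{\theta-1}\,dr\le\int_0^ma^*(r)r^{\theta-1}\,dr,\qquad\text{i.e.}\qquad t\le Ha^*(\mu(t)).
$$

Finally, let $m'>0$ and $0\le t<A^*(m')$. By (R1), $\mu(t)>m'$. Hence $t\le Ha^*(\mu(t))\le Ha^*(m')$, which proves that $A^*(m')\le Ha^*(m')$.
\end{proof}

We are ready for the main result. The set $U$ is again an arbitrary nonempty open convex set, possibly the whole space.

\begin{theorem}\label{main}
Let $f:U\to\R$ be continuous. Assume that either
\begin{description}
\item[(i)] $f\in\mathcal S(U)$ and $g=a_f$, or
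\item[(ii)] $0\le g\in L^1_{loc}(U)$ and $D^2f\ge-2gI$.
\end{description}
Then
\begin{equation}\label{mainrearr}
A_f^*(m)\le\int_0^1g^*(m\sigma^\kappa)\,d\sigma\qquad\forall\,m>0,
\end{equation}
and for every $p\in(\kappa,\infty)$
\begin{equation}\label{mainLp}
\|A_f\|_{L^p(U)}\le\frac{p}{p-\kappa}\,\|g\|_{L^p(U)} .
\end{equation}
\end{theorem}

\begin{proof}
We begin with \eqref{mainrearr}. Fix $m$. We may assume that $Hg^*(m)<\infty$. Then $\int_0^mg^*<\infty$ by \eqref{hardy}, so $g$ is locally integrable. By Lemma \ref{distr} it is therefore enough to consider case (ii).

Write $U$ as the union of interiors $U_k$ of convex polytopes with $\overline{U_k}\subset U_{k+1}$. Each $U_k$ is given by finitely many affine inequalities $l_{k,j}>0$. The function $b_k:=\sum_j1/l_{k,j}$ is smooth, positive and convex on $U_k$, and it tends to $+\infty$ at $\partial U_k$. For $k\ge2$ choose $\delta_k>0$ such that $\delta_kb_k\le1/k$ on $U_{k-1}$. Let $\eta_k$ be a smooth probability density supported in a ball about $0$ of radius less than $\min\{1/k,\operatorname{dist}(U_k,\R^n\setminus U)\}$. Define
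$$
f_k:=f*\eta_k+\delta_kb_k\quad\text{on }U_k .
$$
Then $a_{f_k}\le g*\eta_k$, the function $f_k$ is admissible on $U_k$, and $f_k\to f$ pointwise in $U$. Lemma \ref{limit}, applied along a subsequence realizing the lower limit, gives $A_f\le\liminf_kA_{f_k}$ at every point of $U$. By (R3), Proposition \ref{rearr} and \eqref{conv},
$$
A_f^*(m)\le\liminf_kA_{f_k}^*(m)\le\liminf_kH\big((g*\eta_k)^*\big)(m)\le Hg^*(m).
$$
This is \eqref{mainrearr}. Minkowski's integral inequality now yields
$$
\|A_f\|_p\le\int_0^1\|g^*(\sigma^\kappa\,\cdot)\|_p\,d\sigma
=\|g\|_p\int_0^1\sigma^{-\kappa/p}\,d\sigma=\frac{p}{p-\kappa}\,\|g\|_p ,
$$
which is \eqref{mainLp}.
\end{proof}

\begin{remark}
Let $f\in\mathcal S(\R^n)$ and $\int_0^1a_f^*(r)r^{\theta-1}\,dr<\infty$. This is the case if $a_f\in L^p+L^\infty$ for some $p>\kappa$. By \eqref{mainrearr}, $A_f^*(m)<\infty$ for all $m>0$, so $A_f$ is finite a.e. In particular $f$ has a minorant in $\Phi_{lsc}$. A continuous function with such a minorant is $\Phi_{lsc}$-convex and has a global $\Phi_{lsc}$-subgradient wherever it has a local one \cite[Propositions 2.2 and 3.5]{Syga}. So an integrability condition on the local modulus can replace the assumption of a quadratic minorant in the globalization property.
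\end{remark}

\section{Sharpness}

In this section we show that Theorem \ref{main} cannot be improved. We start by constructing extremal functions with a prescribed distribution of the local modulus. Let $\omega:=|B(1,0)|$.

\begin{proposition}\label{extremal}
Let $h:[0,\infty)\to[0,\infty)$ be continuous, nonincreasing and compactly supported. There is a radial Lipschitz function $f:\R^n\to\R$, having a local $\Phi_{lsc}$-subgradient at every point, such that
\begin{equation}\label{ext}
a_f(x)=h(\omega\|x\|^n),\qquad A_{f|_U}(x)\ge Hh(\omega\|x\|^n)
\end{equation}
whenever $0\neq x\in B(\delta,0)\subset U$. For $U=\R^n$ we have $a_f^*=h$ and $A_f^*=Hh$, so that \eqref{mainrearr} is an equality for all $m$.
\end{proposition}

\begin{proof}
Put $\gamma(s):=h(\omega s^n)$ and $r:=\|x\|$. For $n\ge2$ let
$$
f(x):=\phi(r),\qquad \phi(r):=2\int_0^\infty\min\{r,s\}\,\gamma(s)\,ds .
$$
The origin is a minimum point of $f$, so $(0,0)$ is a subgradient there. Elsewhere $f$ is $C^2$, and the eigenvalues of its Hessian are $\phi''(r)=-2\gamma(r)$ and $\phi'(r)/r=\frac2r\int_r^\infty\gamma\ge0$. Hence $a_f(x)=\gamma(r)$. Moreover,
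$$
A_{f|_U}(x)\ge R(x,0)=\frac{\phi(r)-r\phi'(r)}{r^2}=\frac2{r^2}\int_0^rs\gamma(s)\,ds
=\int_0^1\gamma(r\sqrt\sigma)\,d\sigma=Hh(\omega r^n).
$$
For $n=1$ let $f$ be an even $C^2$ function with $f''(x)=-2\gamma(r)$. Then $a_f(x)=\gamma(r)$ and
$$
A_{f|_U}(x)\ge R(x,-x)=-\frac{f'(x)}{2x}=\frac1r\int_0^r\gamma(s)\,ds=Hh(\omega r).
$$
In both cases $f$ is Lipschitz, because $\gamma$ is integrable. For $U=\R^n$, \eqref{ext} gives $a_f^*=h$ and $A_f^*\ge Hh$. Theorem \ref{main} gives the opposite inequality.
\end{proof}

\begin{proposition}\label{best}
Let $U$ be any nonempty open convex set and let $0<p<\infty$. Suppose that $\|A_f\|_{L^p(U)}\le C\|a_f\|_{L^p(U)}$ for all $f\in\mathcal S(U)$, with $C<\infty$. Then $p>\kappa$ and $C\ge p/(p-\kappa)$.
\end{proposition}

\begin{proof}
After a translation, $B(\delta,0)\subset U$ for some $\delta>0$. Put $b:=\omega\delta^n$. Fix $0<q<1/p$ and apply Proposition \ref{extremal} to $h_k(m):=\min\{m^{-q},k(b-m)_+\}$. We obtain
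$$
\|Hh_k\|_{L^p(0,b)}\le C\|h_k\|_{L^p(0,b)} .
$$
On $(0,b)$, the functions $h_k$ increase to $m^{-q}\in L^p(0,b)$, and $Hh_k$ increase to $m^{-q}\int_0^1\sigma^{-\kappa q}\,d\sigma$. Hence $C\ge\int_0^1\sigma^{-\kappa q}\,d\sigma$. Letting $q\uparrow1/p$ we get $C\ge\int_0^1\sigma^{-\kappa/p}\,d\sigma$. The last integral equals $p/(p-\kappa)$ for $p>\kappa$ and diverges otherwise.
\end{proof}

\begin{remark}\leavevmode
\begin{description}
\item[a)] Since $\kappa\to\infty$ as $n\to\infty$, no finite exponent works in all dimensions, although the globalization property itself holds in every Hilbert space.
\item[b)] Continuity in Theorem \ref{main} cannot be weakened to lower semicontinuity. If $f(0)=0$ and $f=1$ elsewhere in $\R^n$, then $a_f\equiv0$, while $A_f(x)=\|x\|^{-2}$ for $x\ne0$.
\item[c)] The exceptional set in the definition of $\mathcal S(U)$ cannot be a hyperplane. For $f(x)=-|x_1|$ on $\R^n$ and $x_1\ne0$ we have $a_f(x)=0$ and $A_f(x)=1/(2|x_1|)$.
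\end{description}
\end{remark}

The following example explains why the usual routes to maximal inequalities do not lead to \eqref{mainLp}, even with a worse constant.

\begin{example}\label{tube}
Let $n\ge2$ and $x=(x_1,x')\in\R\times\R^{n-1}$. Take smooth functions $\beta$ and $\chi$ with values in $[0,1]$, compactly supported in the open unit balls of $\R$ and $\R^{n-1}$, with $\beta(0)=\chi(0)=1$. For $0<\varepsilon<1$ put
$$
f(x):=-\beta(x_1)\chi(x'/\varepsilon)+N\|x'\|^2 .
$$
With a constant $C_\varepsilon$ independent of $N$,
$$
\langle D^2f\,\xi,\xi\rangle\ge-\|\beta''\|_\infty\xi_1^2-2C_\varepsilon|\xi_1|\|\xi'\|+(2N-C_\varepsilon)\|\xi'\|^2 .
$$
Take $2N\ge C_\varepsilon+C_\varepsilon^2$. Then $a_f\le(\|\beta''\|_\infty+1)/2$, and $a_f$ vanishes outside the tube $\{|x_1|<1,\ \|x'\|<\varepsilon\}$.

Let $\bar x=(2,0)$. For each finite $q>0$, the averages of $a_f^q$ over balls centred at $\bar x$ are $O(\varepsilon^{n-1})$, uniformly in the radius. On the other hand $A_f(\bar x)\ge R(\bar x,0)=1/4$. So there is no pointwise bound $A_f^q\le C\,\mathcal M(a_f^q)$, where $\mathcal M$ is the Hardy--Littlewood maximal operator.

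Next, if $f=f_1+f_2$ with $f_1$ convex, then $2f_2(1,0)-f_2(0,0)-f_2(2,0)\ge1$. For $n/2<p<\infty$, the Sobolev embedding then bounds $\|D^2f_2\|_{L^p(B(3,0))}$ from below by a positive constant independent of $\varepsilon$. But $\|a_f\|_p\to0$ as $\varepsilon\to0$.
\end{example}

\section{Minimax equality}

Minimax theorems for $\Phi_{lsc}$-convex functions, such as those of \cite{Syga}, give conditions for the minimax equality in a single problem. Here we consider a family of problems and estimate the measure of the set of those for which the equality fails.

Let $f:U\to\R$, $x\in U$ and $t\ge0$. The augmented Lagrangian
$$
L_{x,t}(y,w):=f(y)-\langle w,y-x\rangle+t\|y-x\|^2,\qquad y\in U,\ w\in\R^n,
$$
is affine in $w$. We are interested in the equality
\begin{equation}\label{mm}
\sup_{w\in\R^n}\inf_{y\in U}L_{x,t}(y,w)=\inf_{y\in U}\sup_{w\in\R^n}L_{x,t}(y,w).
\end{equation}
Suppose, for instance, that $U=\R^n$ and that $f(y)$ is the optimal value of a problem with $n$ equality constraints with right-hand side $y$. Then \eqref{mm} says that the problem with right-hand side $x$ has no duality gap at the penalty parameter $t$, see \cite{Roc}. Let $E_t$ denote the set of $x\in U$ for which \eqref{mm} fails. The following description of $E_t$ is a form of the known relation between multipliers and quadratic supports \cite{Roc,RW}.

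\begin{proposition}\label{gap}
We have $E_t=[A_f>t]$. For $x\notin E_t$, the supremum on the left-hand side of \eqref{mm} is attained.
\end{proposition}

\begin{proof}
The right-hand side of \eqref{mm} equals $f(x)$, and the left-hand side does not exceed it. If $A_f(x)\le t$, then \eqref{sub} holds on $U$ with $a=t$ and some $w$. For this $w$ we have $\inf_yL_{x,t}(y,w)=f(x)$.

Conversely, if \eqref{mm} holds, choose $w_k$ with $c_k:=\inf_yL_{x,t}(y,w_k)\to f(x)$. Then $c_k+\langle w_k,y-x\rangle-t\|y-x\|^2\le f(y)$ on $U$, and Lemma \ref{limit} gives $A_f(x)\le t$.
\end{proof}

\begin{theorem}\label{minimax}
Let $f\in\mathcal S(U)$ and $t>0$. Then
\begin{equation}\label{mmbound}
|E_t|\le\inf_{0\le s<t}\left(\frac1{t-s}\int_s^\infty\big|[a_f>\tau]\big|^{1/\kappa}\,d\tau\right)^{\kappa}.
\end{equation}
For the functions of Proposition \ref{extremal} on $U=\R^n$, equality holds for every $t\in(0,h(0))$.
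\end{theorem}

\begin{proof}
Let $0\le s<t$ and $0<m<|E_t|$. By Proposition \ref{gap} and (R1), $t<A_f^*(m)$. Theorem \ref{main} and \eqref{hardy} give
\begin{equation}\label{chain}
\begin{aligned}
t\le Ha_f^*(m)&\le s+\theta m^{-\theta}\int_0^\infty\big(a_f^*(r)-s\big)_+\,r^{\theta-1}\,dr\\
&=s+m^{-\theta}\int_s^\infty\big|[a_f>\tau]\big|^{\theta}\,d\tau .
\end{aligned}
\end{equation}
Solving for $m$ and letting $m\uparrow|E_t|$ we obtain \eqref{mmbound}.

Now let $f$ be as in Proposition \ref{extremal} and $0<t<h(0)$. The function $A_f^*=Hh$ is continuous and nonincreasing, with limits $h(0)$ at $0$ and $0$ at $\infty$. So $m:=|E_t|$ is positive and finite, and $Hh(m)=t$. Put $s:=h(m)\le t$. If $s=t$, then $h$ would be constant on $[0,m]$, contrary to $t<h(0)$. Hence $s<t$. For these $m$ and $s$ both inequalities in \eqref{chain} are equalities, and so is \eqref{mmbound}.
\end{proof}

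For $n\le2$ and $s=0$, inequality \eqref{mmbound} becomes
$$
|E_t|\le\frac1t\int_Ua_f\,dx .
$$
Thus the weak type estimate given by the rising sun lemma on the line holds in the plane with the same constant $1$.

Finally, the left-hand side of \eqref{mm}, as a function of $x$, is the supremum $f_t$ of all minorants of $f$ in $\Phi_{lsc}$ with quadratic coefficient $t$. If $E_t\neq U$, then $f_t$ is finite and $f_t+t\|\cdot\|^2$ is convex. Theorem \ref{minimax} therefore also shows that $f$ coincides with the paraconvex function $f_t$ outside a set whose measure is bounded by \eqref{mmbound}.

\end{document}
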